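# Minimum-Power MIMO Transceivers with QoS Constraints and Layered Decision Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimum total power needed to meet individual mean-square error (MSE) targets on the substreams of a multi-input multi-output (MIMO) channel. Perfect channel knowledge and correct past decisions are assumed throughout. The problem has been solved for linear receivers, which detect all substreams at once, and for full decision feedback, which detects them one by one. We treat every given partition of the substreams into stages, each of which cancels all earlier ones. For arbitrary targets and channel rank, the nonconvex matrix problem reduces exactly to a scalar convex problem of polynomial size, with an explicit feasibility condition. The two known solutions are its extreme cases. Two stages of equal size with equal targets admit a closed-form water-filling solution.

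When the channel rank is at least the number of substreams, these layered receivers are the only ones whose feasible eigenmode rates form a convex set for all targets. With feedback inside disjoint pairs, the design is NP-hard. Finally, at the power required by full feedback, a cyclic assignment to $m$ stages meets every target within a factor $K^{1/m}$, where $K$ is at most the eigenvalue spread of the channel. The exponent $1/m$ is the best possible.

## 1 Introduction

A MIMO link usually carries several substreams, each with its own Quality of Service (QoS) requirement. When the channel is known at both ends, the transmitter and receiver can be designed jointly to meet these requirements with the least power.

For linear receivers, Palomar, Lagunas and Cioffi [1, Theorem 2] reduced this problem to a scalar convex problem by means of majorization. Related arguments had been used for CDMA sequence design in [2]. The method was later carried over to statistical channel knowledge [3] and to relays [4].

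Decision feedback lowers the required power. Optimal CDMA sequences for such receivers were found in [5], and MIMO designs with equal substreams in [6, 7]. Jiang, Hager and Li [8] solved the QoS problem using multiplicative majorization. Both theories are presented in [9].

These solutions lie at opposite ends of a trade-off. With $L$ substreams, a linear receiver takes one round of decisions and full feedback takes $L$ consecutive rounds. Successive detection of groups is a classical compromise [10]. To our knowledge, its jointly optimal QoS design has not been obtained. The difficulty is that additive majorization governs each group, whereas the coupling between groups is described by neither kind of majorization.

We show that this coupling is exactly the multiplicative form of Horn's eigenvalue problem. The theorems of Klyachko [11] and of Knutson and Tao [12] can then be applied. With perfect channel knowledge and no error propagation, we obtain the following results.

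- Theorem 1 extends [1, Theorem 2] from one stage to any given sequence of stages. With $L$ stages it gives the result of [8].
- Theorem 2 shows that, for channels of rank at least $L$, the underlying convexity holds for no other feedback pattern. It also shows that a simple nonlayered pattern is NP-hard.
- Theorem 3 gives the optimal exponent of the worst-case MSE loss caused by allowing only $m$ rounds.

Section 2 gives the signal model and Section 3 the known matrix results that we use. The receiver is optimized in Section 4. Sections 5 and 6 treat layered and nonlayered feedback, and Section 7 the number of stages. Examples and conclusions follow in Sections 8 and 9.

Regarding notation, $\operatorname{eig}(X)$ lists the eigenvalues of a Hermitian matrix in decreasing order. Exponentials, logarithms and inequalities of vectors are taken entrywise. Nonnegative vectors are padded with zeros when a longer one is needed. The indicator vector of an index set $I$ is $\mathbf 1_I$, and $(x)^+=\max(x,0)$.

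## 2 Signal Model

The received vector is
$$y=HBx+w .$$
Here $H\neq0$ is the channel and $B=[b_1,\dots,b_L]$ is the precoder. The data vector $x$ has zero mean and identity covariance. The noise $w$ has zero mean and positive definite covariance $R_w$, and is independent of $x$.

Let $R_H=H^HR_w^{-1}H$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ beyond its rank. Put $n=\min(L,\operatorname{rank}R_H)$, and let the columns of $U$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$.

A *feedback pattern* $D$ specifies, for each substream $i$, the set $D_i$ of substreams whose decisions it uses. The relation $j\in D_i$ must be acyclic. As in [5–9], these decisions are taken to be correct, so the estimates are
$$\hat x_i=a_i^Hy-\sum_{j\in D_i}f_{ij}x_j .$$
The *depth* of $D$ is the number of substreams in its longest chain. It equals the number of decision rounds needed.

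A pattern is *layered* if there is a partition into stages $S_1,\dots,S_m$ such that $D_i=S_1\cup\dots\cup S_{g-1}$ for $i\in S_g$. We write $L_g=|S_g|$. The linear receiver has $m=1$, and full feedback has $m=L$.

Given targets $0<\rho_i<1$, the design problem is
$$P_D=\min_{B,\{a_i\},\{f_{ij}\}}\operatorname{Tr}(BB^H)\quad\text{s.t.}\quad \mathrm{MSE}_i=\mathbb E|\hat x_i-x_i|^2\le\rho_i,\quad 1\le i\le L. \tag{1}$$
We call $r_i=\ln(1/\rho_i)$ the rate of substream $i$.

## 3 Majorization Theory and Horn's Problem

All results in this section are known.

**Definition 1.** We write $a\prec b$ if the two vectors have the same sum and, for every $k$, the $k$ largest entries of $a$ sum to at most the $k$ largest entries of $b$.

**Lemma 1** [13, 9.B.1, 9.B.2, 5.A.9.a].

(a) A Hermitian matrix with diagonal $a$ and eigenvalues $b$ exists if and only if $a\prec b$.

(b) Let $e$ and $\rho$ be in increasing order. A Hermitian matrix with eigenvalues $e$ and diagonal at most $\rho$ exists if and only if $\sum_{j\le k}e_j\le\sum_{j\le k}\rho_j$ for all $k$.

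**Definition 2.** The Horn cone $\mathcal H_n$ is the set of triples $(\operatorname{eig}X,\operatorname{eig}Y,\operatorname{eig}(X+Y))$ with $X,Y$ Hermitian of order $n$.

**Lemma 2** (Knutson–Tao [12]). A triple $(a,b,c)$ of decreasing vectors lies in $\mathcal H_n$ if and only if there are real numbers $h_{p,q}$, $0\le q\le p\le n$, with boundary values
$$h_{p,0}=\sum_{j\le p}a_j,\qquad h_{n,q}=h_{n,0}+\sum_{j\le q}b_j,\qquad h_{p,p}=\sum_{j\le p}c_j,$$
such that, for $1\le q\le p<n$,
$$\begin{aligned}
h_{p,q-1}+h_{p,q}&\ge h_{p-1,q-1}+h_{p+1,q},\\
h_{p,q-1}+h_{p+1,q}&\ge h_{p,q}+h_{p+1,q-1},\\
h_{p,q}+h_{p+1,q}&\ge h_{p,q-1}+h_{p+1,q+1}.
\end{aligned}$$

**Lemma 3** (Klyachko [11]; see also [14]). A triple $(a,b,c)$ of decreasing vectors lies in $\mathcal H_n$ if and only if there are $X,Z\in\mathbb C^{n\times n}$ with
$$\operatorname{eig}(XX^H)=e^a,\qquad \operatorname{eig}(ZZ^H)=e^b,\qquad \operatorname{eig}(XZZ^HX^H)=e^c .$$

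Sums of $m$ matrices are handled through their partial sums. Hermitian matrices $Y_1,\dots,Y_m$ with $\operatorname{eig}Y_g=u^{(g)}$ and $\operatorname{eig}(\sum_gY_g)=c$ exist if and only if there are vectors $c^{(g)}$ with
$$c^{(0)}=c,\qquad c^{(m)}=0,\qquad (c^{(g)},u^{(g)},c^{(g-1)})\in\mathcal H_n\quad(1\le g\le m). \tag{2}$$
By Lemma 2, such tuples $(u^{(1)},\dots,u^{(m)},c)$ form a convex cone.

**Lemma 4** (Gao–Kiers–Orelowitz–Yong [15, Theorem 1.6]). Every pair $(r,c)$ of nonnegative decreasing vectors in $\mathbb R^L$ with $r\prec c$ is a nonnegative combination of the pairs
$$\Big(\mathbf 1_{[1,l]}+\tfrac{j-l}{t-l}\,\mathbf 1_{(l,t]},\ \ \mathbf 1_{[1,j]}\Big),\qquad 0\le l<j\le t\le L. \tag{3}$$

## 4 Optimum Receive Processing

Fix $B$ and let $M=I+B^HR_HB$. For any $a_i$, the best feedback coefficients remove the symbols in $D_i$ completely. The Wiener filter for the remaining symbols then gives
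$$\mathrm{MSE}_i=\Big(1+b_i^HH^H\Big(R_w+\sum_{j\notin D_i,\ j\ne i}Hb_jb_j^HH^H\Big)^{-1}Hb_i\Big)^{-1}. \tag{4}$$
Thus $\mathrm{MSE}_i=1/(1+\mathrm{SINR}_i)$, and (1) also covers targets on the signal to interference-plus-noise ratio.

Let $M_J$ be the principal submatrix of $M$ on the index set $J$. Removing interferers cannot increase (4), so
$$\mathrm{MSE}_i\ge[M_J^{-1}]_{ii}\quad\text{if } i\in J \text{ and } J\cap D_i=\emptyset. \tag{5}$$
Equality holds when $J$ is the complement of $D_i$. In particular, the MSEs depend only on $M$.

Call a matrix $T$ *adapted* if $T_{ii}=1$ and $T_{ij}=0$ for $j\notin D_i\cup\{i\}$. Acyclicity gives $\det T=1$.

**Lemma 5.** If $M$ meets the targets, then $\ln\det M\ge\sum_i r_i$. Equality implies $M=T^H\operatorname{diag}(e^r)T$ for some adapted $T$. Conversely, every $M$ of this form meets the targets.

*Proof.* With $T_{ij}=f_{ij}$ for $j\in D_i$, the error of substream $i$ is $(Tx)_i-a_i^Hy$. Its least variance over $a_i$ is $[TM^{-1}T^H]_{ii}$. The claims follow from Hadamard's inequality for $TM^{-1}T^H$ and its equality case. ∎

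We will use the following two-stream fact, a case of the geometric mean decomposition [6]. Let $D_2=\{1\}$ and let $M$ have eigenvalues $\alpha,\beta\ge1$. A plane rotation of $M$ makes $\mathrm{MSE}_1=[M^{-1}]_{11}$ take any value between $1/\alpha$ and $1/\beta$. The product of the two MSEs is $1/\det M$. Hence some rotation gives
$$\mathrm{MSE}_1=\mathrm{MSE}_2=(\alpha\beta)^{-1/2}. \tag{6}$$

## 5 Optimum Transmit Processing with Layered Feedback

Define the set of feasible *eigenmode rates* and their cost by
$$\mathcal C_D=\{\ln\operatorname{eig}(I+GG^H):\ G\in\mathbb C^{n\times L},\ M=I+G^HG\text{ meets the targets}\},$$
$$\varphi(c)=\sum_{j=1}^n\frac{e^{c_j}-1}{\lambda_j}.$$
The eigenmode argument of [1] applies to every pattern.

**Lemma 6.** Problem (1) is feasible if and only if $\mathcal C_D\ne\emptyset$. In that case $P_D=\min_{c\in\mathcal C_D}\varphi(c)$, and each minimizer gives an optimal precoder
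$$B=U\operatorname{diag}(\sqrt{z_1},\dots,\sqrt{z_n})\,Q,\qquad z_j=(e^{c_j}-1)/\lambda_j, \tag{7}$$
for some $Q\in\mathbb C^{n\times L}$ with $QQ^H=I$. Every optimal design meets all targets with equality.

*Proof.* See Appendix A.

It remains to describe $\mathcal C_D$. This is done in the main result of the paper.

**Theorem 1.** Let $D$ be layered with stages $S_1,\dots,S_m$, and let $\rho_{g,1}\le\dots\le\rho_{g,L_g}$ be the targets in stage $g$. Problem (1) has the same optimal value as the convex problem
$$\begin{aligned}
\min_{\{c^{(g)}\},\{u^{(g)}\}}\quad&\varphi(c^{(0)})\\
\text{s.t.}\quad&\sum_{j\le k}e^{-u^{(g)}_j}\le\sum_{j\le k}\rho_{g,j},&&1\le k\le L_g,\\
&u^{(g)}\ge0,\qquad u^{(g)}_j=0,&&j>\min(n,L_g),\\
&(c^{(g)},u^{(g)},c^{(g-1)})\in\mathcal H_n,\qquad c^{(m)}=0,
\end{aligned}\tag{8}$$
where $g=1,\dots,m$. Written out by Lemma 2, it has $O(mn^2)$ scalar variables and $O(mn^2+L)$ constraints. Moreover:

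(a) $\mathcal C_D$ is exactly the set of feasible values of $c^{(0)}$ in (8).

(b) The problem is feasible if and only if
$$\sum_{i\in S_g}(1-\rho_i)<\operatorname{rank}R_H\qquad\text{for every }g. \tag{9}$$

(c) If it is feasible, the optimal $c=c^{(0)}$ is unique. An optimal precoder has the form (7) and meets every target with equality.

*Proof.* See Appendix A.

For $m=1$, the Horn constraint reads $c=u^{(1)}$. In the variables $z_j$, (8) and (9) are then the convex problem and feasibility condition of [1, Theorem 2], up to redundant constraints.

For $m=L$, the matrices behind (2) have the form $Y_i=\xi_i\xi_i^H$. The Gram matrix of the $\xi_i$ has eigenvalues $c$. At an optimum its diagonal is $r$, because all targets are met with equality. By Lemma 1(a), the power of full feedback is
$$P_{\rm DF}=\min\{\varphi(c):\ c\in\mathbb R^n_+\text{ decreasing},\ r\prec c\}, \tag{10}$$
as found in [8]. This value does not depend on the decoding order. Every pattern is contained in a full one, so $P_D\ge P_{\rm DF}$. Let $c^{\rm DF}$ denote the minimizer in (10).

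**Corollary 1.** A layered pattern has $P_D=P_{\rm DF}$ if and only if there are positive semidefinite matrices $Y_g$ of order $n$, with nonzero eigenvalues $(r_i)_{i\in S_g}$, whose sum has eigenvalues $c^{\rm DF}$.

*Proof.* See Appendix A.

Problem (8) gives the minimum power and the power allocation. The proof builds $Q$ from the matrices whose existence is asserted in Lemma 3. We make no claim about the cost of computing them in general. In the following case, the whole precoder is explicit.

**Proposition 1.** Let $L=2k$, let there be two stages of size $k$, and let all targets equal $\rho$. Assume (9), and write $q'=L+1-q$. The optimal powers are
$$z_q=(w_q-\lambda_q^{-1})^+,\qquad z_{q'}=(w_q-\lambda_{q'}^{-1})^+,\qquad 1\le q\le k,$$
with water levels
$$w_q=\min\big\{\nu,\ \ \nu^{2/3}\lambda_q^{-1/3},\ \ \nu^{1/2}(\lambda_q\lambda_{q'})^{-1/4}\big\}.$$
Negative powers of zero are read as $+\infty$, and $\nu>0$ is chosen so that
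$$\sum_{q\le k}\big[(1+z_q\lambda_q)(1+z_{q'}\lambda_{q'})\big]^{-1/2}=k\rho .$$
The matrix $Q$ consists of one plane rotation for each pair of modes $(q,q')$ and one unitary discrete Fourier transform (DFT) for each stage.

*Proof.* See Appendix B.

Pairing strong modes with weak ones was used for maximum-likelihood detection in [16]. Here it is optimal among all precoders for the two-stage receiver.

## 6 Optimum Transmit Processing with Nonlayered Feedback

One may ask whether Theorem 1 extends to other patterns, such as banded feedback or parallel cancellation chains. There are two obstructions.

**Theorem 2.**

(a) Suppose $\operatorname{rank}R_H\ge L$. The set $\mathcal C_D$ is convex for all targets if and only if $D$ is layered.

(b) Let the substreams form disjoint pairs, in which the second member cancels the first, with no other feedback. Deciding whether $P_D$ is at most a given rational number is NP-hard, even for rational targets, $R_w=I$ and a diagonal integer matrix $H$.

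*Proof.* See Appendix C.

Part (a) concerns the variables $c$. It does not exclude a different convex parametrization for a particular nonlayered pattern. Part (b) does not depend on the choice of variables, and its pattern has depth two.

## 7 Suboptimum Stage Assignment: A Cyclic Approach

So far the stages have been given. Suppose now that only their number $m\le L$ is prescribed. Sort the targets so that $\rho_1\le\dots\le\rho_L$, and use the *cyclic* stages
$$S_g=\{i:\ i\equiv g \pmod m\}.$$
This assignment does not depend on the channel. Define
$$K=\min\{\lambda_1/\lambda_L,\ \ 1+\lambda_1P_{\rm DF}\},$$
where the first term is infinite if $\lambda_L=0$.

**Theorem 3.**

(a) For every channel and all targets, the cyclic layered receiver admits a precoder of power at most $P_{\rm DF}$ with
$$\mathrm{MSE}_i\le K^{1/m}\rho_i\qquad\text{for all }i.$$

(b) For every $m$ and every $\gamma<1/m$, there are a full-rank channel and equal targets for which no pattern of depth at most $m$ achieves $\mathrm{MSE}_i\le K^\gamma\rho_i$ for all $i$ with power at most $P_{\rm DF}$.

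(c) If the targets are equal and $m$ divides $L$, part (a) also holds with $K^{1/m}$ replaced by $\exp\big((\ln K)^2/(8m^2)\big)$.

*Proof.* See Appendix D.

Consequently, $m\ge(\ln K)/\varepsilon$ stages lose at most $\varepsilon$ nats of rate on each substream, however many substreams there are.

## 8 Numerical Examples

The table lists minimum powers, rounded to two decimals, for $L=4$ and a common target $\rho$. They are evaluated from the closed forms in [1], Proposition 1 and (10).

| Eigenvalues of $R_H$ | $\rho$ | Linear | Two stages of size 2 | Full feedback |
|---|---|---|---|---|
| $(16,1,1,1)$ | 0.1 | 23.34 | 19.44 | 16.94 |
| $(64,16,4,1)$ | 0.1 | 7.46 | 3.67 | 3.67 |
| $(1,0,0,0)$ | 0.6 | infeasible | 24.00 | 6.72 |

In the first row, the two water levels are $3.75$ and $7.5$. In the second, both equal $1.25$, and two rounds do as well as four. In the third, the second stage makes the targets feasible, in agreement with (9).

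## 9 Conclusions

With perfect channel knowledge and correct decisions, the QoS design reduces to a scalar convex problem for every layered receiver. Majorization describes each stage, and Horn's problem describes how the stages share the channel. For channels of rank at least $L$, convexity of the feasible eigenmode rates for all targets characterizes these receivers. The worst-case MSE loss of $m$ rounds has exponent exactly $1/m$. Error propagation and the best stage assignment for a particular channel have not been addressed.

## Appendices

### A Proof of Theorem 1

We begin with Lemma 6 and a lemma that identifies the possible stage MSE matrices.

**Proof of Lemma 6.** Let $B$ be feasible. Write $R_H=U_+\Lambda U_+^H$, where $\Lambda$ contains the positive eigenvalues, and put $G'=\Lambda^{1/2}U_+^HB$. The trace inequality [13, 9.H.1.h] gives
$$\operatorname{Tr}(BB^H)\ge\operatorname{Tr}(\Lambda^{-1}G'G'^H)\ge\sum_j\operatorname{eig}_j(G'G'^H)/\lambda_j .$$
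The matrix $G'^HG'=M-I$ has rank at most $n$, so it equals $G^HG$ for some $G\in\mathbb C^{n\times L}$. The last sum is therefore $\varphi(c)$ for some $c\in\mathcal C_D$.

Conversely, let $G$ realize $c\in\mathcal C_D$. Take a singular value decomposition $G=W\operatorname{diag}(\sqrt{e^{c_j}-1})\,Q$. The precoder (7) has $B^HR_HB=G^HG$ and power $\varphi(c)$.

The feasible precoders form a closed set and the power is coercive, so the minimum is attained. Finally, suppose $\mathrm{MSE}_i<\rho_i$. Then $b_i\neq0$, and shrinking $b_i$ slightly preserves this constraint. By (4), no other MSE increases. Hence the design was not optimal. ∎

For a layered pattern, let $G_g$ contain the columns of $G$ in stage $g$, and put
$$N_g=I+\sum_{h>g}G_hG_h^H,\qquad E_g=(I+G_g^HN_g^{-1}G_g)^{-1}.$$
Thus $N_m=I$ and $N_0=I+GG^H$. By block inversion, $E_g$ is the $S_g$ block of $M_J^{-1}$ for $J=S_g\cup\dots\cup S_m$. By the equality case of (5), its diagonal contains the MSEs of stage $g$.

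**Lemma 7.** Let $u^{(g)}\in\mathbb R^n_+$ be decreasing with at most $L_g$ nonzero entries. The following are equivalent.

(i) Condition (2) holds.

(ii) Some $G$ has $\ln\operatorname{eig}N_0=c$, and each $E_g$ has the eigenvalues $e^{-u^{(g)}_j}$, $j\le L_g$.

In (ii), each $E_g$ can be prescribed to be any Hermitian matrix with those eigenvalues. Every $G$ satisfies (ii) for some such $u^{(g)}$ and $c$.

*Proof.* Given $G$, set $X=N_g^{1/2}$ and $Z=N_g^{-1/2}N_{g-1}^{1/2}$. Then
$$XZZ^HX^H=N_{g-1},\qquad ZZ^H=I+N_g^{-1/2}G_gG_g^HN_g^{-1/2}.$$
The matrices $ZZ^H-I$ and $E_g^{-1}-I$ are positive semidefinite and have the same nonzero eigenvalues. So (ii) holds exactly for $u^{(g)}=\ln\operatorname{eig}(ZZ^H)$ and $c=\ln\operatorname{eig}N_0$. Lemma 3 gives (2) with $c^{(g)}=\ln\operatorname{eig}N_g$.

Conversely, assume (2) and start from $N_m=I$. Suppose $N_g$ has been built with eigenvalues $e^{c^{(g)}}$. Take $X,Z$ from Lemma 3 for the triple $(c^{(g)},u^{(g)},c^{(g-1)})$. After multiplying $X$ on the left by a unitary matrix, we have $XX^H=N_g$.

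The assumptions on $u^{(g)}$ allow us to write $ZZ^H=I+FF^H$ with $F\in\mathbb C^{n\times L_g}$. Put $G_g=XFQ_g$, where $Q_g$ is any unitary matrix. Then
$$N_{g-1}=XZZ^HX^H,\qquad E_g=Q_g^H(I+F^HF)^{-1}Q_g .$$
The first matrix has eigenvalues $e^{c^{(g-1)}}$ and does not depend on $Q_g$, so the recursion continues. The second ranges over all Hermitian matrices with the required eigenvalues. ∎

**Proof of Theorem 1.** By Lemma 1(b), a matrix $E_g$ with the eigenvalues in Lemma 7 can meet the targets of stage $g$ exactly when the first line of constraints in (8) holds. Lemma 7 therefore proves (a). Lemma 6 then gives equality of the optimal values.

The first line of constraints is convex, and the others are linear by Lemma 2. Each Horn constraint uses $O(n^2)$ variables and inequalities. Since $\varphi$ is strictly convex, its minimizer on $\mathcal C_D$ is unique. The rest of (c) is contained in Lemma 6.

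For (b), any decreasing vectors $u^{(g)}$ satisfy the Horn constraints with $c^{(g-1)}=c^{(g)}+u^{(g)}$. Feasibility can thus be checked stage by stage.

- If $L_g\le n$, large values of $u^{(g)}_j$ satisfy all constraints of the stage. Condition (9) also holds.
- If $L_g>n$, then $n=\operatorname{rank}R_H$. The constraints with $k\ge n$ read
$$\sum_{j\le n}e^{-u^{(g)}_j}\le n-\sum_{j\le k}(1-\rho_{g,j}).$$
The case $k=L_g$ is the strongest and forces (9). When (9) holds, large values of $u^{(g)}_j$ satisfy these constraints and those with $k<n$. ∎

**Proof of Corollary 1.** If the $Y_g$ exist, their spectra are feasible in (8) with $c=c^{\rm DF}$.

Conversely, suppose $P_D=P_{\rm DF}$. An optimal precoder for $D$ is then optimal for a full pattern containing $D$. By uniqueness, an optimal point of (8) has $c=c^{\rm DF}$. Taking traces in (2) gives $\sum_{g,j}u^{(g)}_j=\sum_ir_i$. On the other hand, in each stage,
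$$\sum_{j\le L_g}\big(u^{(g)}_j+\ln\rho_{g,j}\big)\ \ge\ \sum_{j\le L_g}\frac{\rho_{g,j}-e^{-u^{(g)}_j}}{\rho_{g,j}}\ \ge\ 0 .$$
The first inequality is $-\ln s\ge1-s$. The second follows from (8) by summation by parts, since the weights $1/\rho_{g,j}$ are positive and decreasing. Equality must hold in every stage, so $u^{(g)}_j=-\ln\rho_{g,j}$. The matrices behind (2) are the required $Y_g$. ∎

### B Proof of Proposition 1

Put $\mu_q=(c_q+c_{q'})/2$. We show that $P_D$ is the value of
$$\min\varphi(c)\quad\text{s.t.}\quad \sum_{q\le k}e^{-\mu_q}\le k\rho,\qquad c\ge0,\qquad c_j=0\ \ (j>n). \tag{11}$$

*Lower bound.* The inequality needed is a form of Rao's trace inequality [17], and we derive it from (8). Take a feasible point and write the matrices behind (2) as $Y_g=V_gV_g^H$ with $V_g\in\mathbb C^{n\times k}$. The Gram matrix $X$ of the columns of $[V_1\ V_2]$ has eigenvalues $c$. Its two diagonal blocks have eigenvalues $u^{(g)}_j$, $j\le k$.

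With $\Sigma=\operatorname{diag}(I_k,-I_k)$, the block-diagonal part of $X$ is $(X+\Sigma X\Sigma)/2$. Lidskii's theorem [18, Section III.4] states that the spectrum of a sum of two Hermitian matrices majorizes the sum of their oppositely ordered spectra. Convexity of $e^{-s}$ then gives
$$2\sum_qe^{-\mu_q}\le\sum_{g}\sum_{j\le k}e^{-u^{(g)}_j}\le 2k\rho .$$

*Achievability.* Let $c$ be feasible in (11), and give mode $j\le n$ the power $(e^{c_j}-1)/\lambda_j$. Send one substream of each stage over the modes $q,q'$, rotated as in (6). Both stage MSE matrices are then $\operatorname{diag}(e^{-\mu_q})$. Multiplying each $G_g$ on the right by the unitary DFT matrix leaves all $N_g$ unchanged. It makes every MSE equal to $k^{-1}\sum_qe^{-\mu_q}\le\rho$.

*Solution.* Problem (11) is convex and satisfies Slater's condition, since increasing $c_1$ makes the constraint strict. Let $2\nu$ be its multiplier. The Karush–Kuhn–Tucker conditions give $e^{c_j}=\max(1,w_q\lambda_j)$ for $j\in\{q,q'\}$, where $w_q=\nu e^{-\mu_q}$. Since $c=0$ is infeasible, $\nu>0$ and the constraint is tight. As $\lambda_q\ge\lambda_{q'}$,
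$$\nu=w_qe^{\mu_q}=\max\big\{w_q,\ \ w_q^{3/2}\lambda_q^{1/2},\ \ w_q^2(\lambda_q\lambda_{q'})^{1/2}\big\}.$$
Inverting this increasing function of $w_q$ gives the stated water levels. ∎

### C Proof of Theorem 2

**Part (a).** Layered patterns are covered by Theorem 1. For the converse, note that $n=L$. Thus $\mathcal C_D$ consists of the vectors $\ln\operatorname{eig}M$ for which $M-I$ is positive semidefinite and $M$ meets the targets.

Draw an arc $j\to i$ when $j\in D_i$. Suppose that no three substreams induce exactly one arc, and no three induce exactly a path $1\to2\to3$. The second condition and acyclicity make the relation a partial order. The first makes incomparability an equivalence relation. Its classes are then totally ordered, so $D$ is layered. A nonlayered pattern therefore contains one of these two configurations. We first treat them with $L=3$.

*One arc.* Let the arc be $1\to2$, and take $r=(3,3,4)$. A diagonal $M$ gives $(4,3,3)\in\mathcal C_D$. Applying (6) with eigenvalues $e^6$ and $1$ gives $(6,4,0)\in\mathcal C_D$. Their midpoint $(5,3.5,1.5)$ has sum $\sum_i r_i$. By Lemma 5, a matrix $M$ realizing it would have the scalar $e^4$ as a direct summand. Since $4$ is not an entry of the midpoint, the midpoint is not in $\mathcal C_D$.

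*A path.* Take $r=(2,2,2)$, and let $\alpha=|T_{21}|^2$ and $\beta=|T_{32}|^2$ for an adapted $T$. Then
$$\operatorname{Tr}(T^HT)=3+\alpha+\beta,\qquad \operatorname{Tr}\big((T^HT)^{-1}\big)=3+\alpha+\beta+\alpha\beta .$$
By Lemma 5 and $\alpha\beta\le(\alpha+\beta)^2/4$, every $r+s\in\mathcal C_D$ with $\sum_j s_j=0$ satisfies
$$\Big|\sum_j(e^{-s_j}-e^{s_j})\Big|\le\frac14\Big(\sum_je^{s_j}-3\Big)^2. \tag{12}$$

Choose $\alpha=\beta=1$ and $s=\ln\operatorname{eig}(T^HT)$, so that $\sum_js_j=0$. The eigenvalues of $T^HT$ exceed $1/6>e^{-2}$. Hence both $r$ and $r+s$ lie in $\mathcal C_D$.

No entry of $s$ vanishes. Otherwise the other two would be opposite and the left side of (12) would be zero, whereas it equals $\alpha\beta=1$. It follows that $\sum_js_j^3=3s_1s_2s_3\neq0$.

Now replace $s$ by $\theta s$ and let $\theta\downarrow0$. The left side of (12) is $\frac13|\sum_js_j^3|\,\theta^3+O(\theta^5)$, and the right side is $O(\theta^4)$. So $r+\theta s\notin\mathcal C_D$ for small $\theta>0$.

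*More than three substreams.* Give the above targets to a triple $V$ that induces one of the two configurations. Give the target $\varepsilon$ to all other substreams. Intersect $\mathcal C_D$ with the affine space
$$c_1=\dots=c_{L-3}=\ln(1/\varepsilon).$$
For $i\notin V$, (5) with $J=\{i\}$ gives $M_{ii}\ge1/\varepsilon=\operatorname{eig}_1(M)$. The $i$th coordinate vector is therefore an eigenvector, and $M=\varepsilon^{-1}I\oplus M_V$.

For such matrices, the MSEs on $V$ are those of the induced pattern. The intersection is thus a copy of the three-stream set, restricted to vectors with entries at most $\ln(1/\varepsilon)$. For small $\varepsilon$ it contains the two feasible points found above, so it is not convex.

**Part (b).** We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [19, SP17]. Its input consists of positive integers $a_i,b_i,t_i$, $i\le k$, which may be taken polynomially bounded. The question is whether the $a$'s can be matched with the $b$'s so that the pair sums are $t_1,\dots,t_k$. We may assume $\sum_i(a_i+b_i)=\sum_it_i$.

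Let $W=1+\sum_it_i$ and $L=2k$. Let $h_1\ge\dots\ge h_L$ list the numbers $a_i$ and $b_i+W$, and put $\tau_i=t_i+W$. Any pair of $h$'s with sum $\tau_i$ contains one number of each kind. Take $H=\operatorname{diag}(2^{h_j})$, so that $\lambda_j=4^{h_j}$. Give both substreams of pair $i$ the target $2^{-\tau_i}$, and set
$$P_0=L-\sum_j\lambda_j^{-1}.$$
These data have polynomial bit length, and $\sum_ir_i=\sum_j\ln\lambda_j$.

For $c\in\mathcal C_D$, Lemma 5 gives $\prod_j(e^{c_j}/\lambda_j)\ge1$. By the arithmetic-geometric mean inequality, $\varphi(c)\ge P_0$, with equality only if $e^{c_j}=\lambda_j$ for all $j$.

If $P_D\le P_0$, equality therefore holds in Lemma 5. The matrix $M$ is then a direct sum of $2\times2$ blocks with determinants $4^{\tau_i}$. Its eigenvalues are the $4^{h_j}$, so the required matching exists. Conversely, given the matching, (6) applied to each pair of modes meets all targets with power $P_0$. ∎

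### D Proof of Theorem 3

Let $c=c^{\rm DF}$, padded to length $L$. Both $r$ and $c$ are decreasing. Put $\Delta_k=\sum_{i\le k}(c_i-r_i)\ge0$, so that $\Delta_0=\Delta_L=0$.

**Lemma 8.** If $\alpha<\beta$ are consecutive zeros of $\Delta$, then $c_{\alpha+1}-c_\beta\le\ln K$.

*Proof.* We have $c_{\alpha+1}-c_\beta\le c_1\le\ln(1+\lambda_1P_{\rm DF})$. Now suppose that $\lambda_L>0$ and $c_{\alpha+1}-c_\beta>\ln(\lambda_1/\lambda_L)$. Then $c_{\alpha+1}>0$ and
$$e^{c_{\alpha+1}}/\lambda_{\alpha+1}>e^{c_\beta}/\lambda_\beta .$$
Moving a small amount from $c_{\alpha+1}$ to $c_\beta$ strictly lowers $\varphi$. It keeps $\Delta\ge0$, because $\Delta_k>0$ for $\alpha<k<\beta$. Sorting the new vector cannot lower its partial sums or raise $\varphi$. This contradicts optimality in (10). ∎

We also record a consequence of Lemma 7. Suppose that positive semidefinite matrices $Y_g$ of order $L$ and rank at most $L_g$ satisfy $\operatorname{eig}(\sum_gY_g)\le c$. Their sum has rank at most $n$, so all of them are supported on a common $n$-dimensional subspace. Restricting to it and applying Lemma 7 and (7), we obtain:

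> (∗) There is a precoder of power at most $P_{\rm DF}$ for which each $E_g$ is any prescribed Hermitian matrix with eigenvalues $e^{-\operatorname{eig}_j(Y_g)}$, $j\le L_g$.

**Part (a).** Call a pair $(v,d)$ of nonnegative decreasing vectors in $\mathbb R^L$ *attainable* if there are positive semidefinite $Y_g$ of order $L$ with
$$\operatorname{eig}Y_g=(v_i)_{i\in S_g},\qquad \operatorname{eig}\Big(\sum_gY_g\Big)\le d .$$
Each $(v_i)_{i\in S_g}$ is decreasing and depends linearly on $v$. By the convexity stated after (2), the attainable pairs form a convex cone.

Consider a pair (3). Put $a=t-l$, $b=j-l$ and $\theta=\lfloor mb/a\rfloor/m$. We claim that the rounded pair
$$\big(\mathbf 1_{[1,l]}+\theta\,\mathbf 1_{(l,t]},\ \ \mathbf 1_{[1,j]}\big) \tag{13}$$
is attainable. To see this, assign a vector $\xi_i\in\mathbb C^j\subseteq\mathbb C^L$ to each substream. For $i\le l$ use the $i$th coordinate vector, and for $i>t$ use zero.

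Cut $(l,t]$ into consecutive runs of length $m$, the last possibly shorter. Give a run of length $a'$ its own set of $b'=\lceil\theta a'\rceil\le a'$ further coordinates. Since $\theta m$ is an integer, the runs use $\lceil\theta a\rceil\le b$ coordinates in total.

Within a run, take the columns of the first $b'$ rows of the unitary $a'$-point DFT matrix. Their outer products sum to $I_{b'}$, and their squared norms are $b'/a'\ge\theta$. Scale them down to squared norm $\theta$.

Now $\sum_i\xi_i\xi_i^H$ has rank at most $j$ and norm at most $1$. A run contains at most one member of each cyclic stage, so the vectors of a stage are mutually orthogonal. The matrices $Y_g=\sum_{i\in S_g}\xi_i\xi_i^H$ prove the claim.

By Lemma 4, write $(r,c)$ as a combination of pairs (3) with positive weights. Replacing each pair by (13) gives an attainable pair $(v,c)$.

Fix $i$, and let $\alpha<i\le\beta$ be consecutive zeros of $\Delta$. Rounding changes the $i$th entry of a pair only if $l<i\le t$ and $j<t$, and then by less than $1/m$. The partial-sum differences of such a pair are positive on $(l,t)$, and those of every pair are nonnegative. Hence $\Delta>0$ on $(l,t)$, which forces
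$$\alpha\le l<j<t\le\beta .$$
Such a pair contributes its full weight to $c_{\alpha+1}-c_\beta$, and no pair contributes negatively. By Lemma 8,
$$r_i-v_i\le\frac{c_{\alpha+1}-c_\beta}{m}\le\frac{\ln K}{m}.$$
Choosing the $E_g$ diagonal in (∗) gives $\mathrm{MSE}_i=e^{-v_i}\le K^{1/m}\rho_i$.

**Part (b).** Since $K\ge1$, we may assume $\gamma\ge0$. Choose an integer $p$ with $p/(mp+1)>\gamma$, and let $L=mp+1$. For $\kappa>1$, take
$$R_H=\operatorname{diag}(\kappa I_p,\ I_{L-p}),\qquad \rho_i=\kappa^{-p/L}.$$
The vector $(\ln\kappa)\mathbf 1_{[1,p]}$ is feasible in (10), so $P_{\rm DF}<p$.

In a pattern of depth at most $m$, classify the substreams by the length of the longest chain ending at them. There is no feedback within a class, and some class contains a set $J$ of $p+1$ substreams. Let $B$ have power at most $P_{\rm DF}$, and let $B_J$ consist of its columns in $J$.

There is a unit vector $\eta\in\mathbb C^{p+1}$ for which the first $p$ entries of $B_J\eta$ vanish. Then
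$$\eta^HM_J\eta=1+\|B_J\eta\|^2\le1+p,$$
so $\operatorname{Tr}(M_J^{-1})\ge1/(p+1)$. By (5), some substream has $\mathrm{MSE}_i\ge(p+1)^{-2}$. On the other hand, $K^\gamma\rho_i\le\kappa^{\gamma-p/L}\to0$ as $\kappa\to\infty$. A large $\kappa$ gives the required example.

**Part (c).** For equal targets, $\Delta$ is concave. It is therefore either identically zero, in which case $c$ is constant, or positive on $(0,L)$, in which case Lemma 8 applies. In both cases $c_1-c_L\le\ln K$.

Let $L=km$. Split the modes into the sets
$$I_q=\{q,\ q+k,\ \dots,\ q+(m-1)k\},\qquad 1\le q\le k,$$
and let $\mu_q$ be the mean of $c$ on $I_q$. Equalization within groups of modes is also used in [20], there to reduce the complexity of full feedback. The $\mu_q$ are decreasing, their mean is $r_1$, and
$$\mu_1-\mu_k=\frac1m\sum_{s=0}^{m-1}(c_{sk+1}-c_{sk+k})\le\frac{\ln K}{m}.$$

On the coordinates $I_q$, let $\xi_{q,g}$ be the $g$th column of the unitary $m$-point DFT matrix, multiplied by $\operatorname{diag}(\sqrt{c_j})_{j\in I_q}$. The matrix $Y_g=\sum_q\xi_{q,g}\xi_{q,g}^H$ has eigenvalues $\mu_1,\dots,\mu_k$ and zeros, and $\sum_gY_g=\operatorname{diag}(c)$.

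In (∗), choose each $E_g$ with constant diagonal, as Lemma 1(a) allows. Hoeffding's lemma [21] states that $\mathbb Ee^{\zeta}\le e^{\mathbb E\zeta+\delta^2/8}$ for a random variable $\zeta$ confined to an interval of length $\delta$. Hence
$$\mathrm{MSE}_i=\frac1k\sum_qe^{-\mu_q}\le\rho_i\exp\Big(\frac{(\ln K)^2}{8m^2}\Big).\qquad∎$$
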